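# The price of batching a sequential experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential experiments are often designed as if the data could be inspected continuously, and then run in a limited number of batches. We ask how many additional observations a design with $J$ batches needs in order to reproduce a given sequential experiment, so that every test keeps its entire power function. Waiting for the next scheduled inspection costs a fraction $1/J$ of the maximal sample size. We show that if batch sizes may depend on past data, the worst-case cost over all stopping rules is of exact order $J^{-1-2/d}$, where $d$ is the dimension of the parameter. The upper bound is uniform in the parameter and requires no regularity of the stopping rule. The lower bound holds even if only the power envelope is to be preserved. In particular, any sequential experiment with at most $n$ scalar Gaussian observations can be run in $\lceil n^{1/3}\rceil$ batches with a bounded expected number of extra observations. For trials that successively eliminate $K$ treatments, the exact order is $J^{-1-2/K}$. Unrestricted bandit experiments are strictly harder: their exponent is at most $1/(1-(2/3)^K)$.

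## 1. Introduction

Few sequential experiments are monitored after every observation. An interim analysis in a clinical trial requires cleaning the data and convening a committee, and field experiments recruit in waves. The theory of sequential design, on the other hand, mostly produces rules that react to each new outcome. Researchers therefore need to know what is lost by running such a rule in batches.

Adusumilli (2023) shows that the asymptotic power of any test following a sequential experiment can be matched by a test that uses only the final sample sizes and the final values of the score processes. The dimension of these statistics does not depend on how often the experiment was adapted. This suggests a question about the design itself. If only the distribution of a few final statistics matters, how many batches does it take to generate statistics that are just as informative?

We say that a batched design *reproduces* an experiment if its data can be transformed, without knowledge of the parameter, into data distributed exactly as in that experiment. Every power function is then preserved, as is the distribution of every estimator and confidence set. The price of batching is the increase in expected sample size that reproduction requires.

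Our main finding is that, for stopping rules with horizon $T$ and a $d$-dimensional parameter, the worst-case price of using $J$ batches is of order $TJ^{-1-2/d}$. For a scalar parameter this is $T/J^3$, whereas rounding the stopping time up to a grid gives $T/J$. The gain comes from sufficiency. The batched design need not stop on the same sample paths as the original rule, and if it is forbidden to stop earlier than that rule, the order $T/J$ cannot be improved.

We then consider experiments with $K$ treatments. If treatments can only be dropped, the price is of order $TJ^{-1-2/K}$. If they can be paused and resumed, it is polynomially larger, and the exponent approaches $1$ exponentially fast in $K$. We do not determine the exact exponent in this last case.

### 1.1. Related literature

We work in the limit experiments of Adusumilli (2023) and Hirano and Porter (2023). The former motivates the restriction to batches partly by the fact that batched designs approximate fully adaptive ones. We quantify this approximation.

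Tests with data-dependent group sizes are studied by Lorden (1983), Schmitz (1993) and Bartroff (2006, 2007). These authors optimize for a specified decision problem or boundary. Dupuis and Wang (2005) analyze the loss from restricting an optimal stopping problem to a fixed grid. The literature on batched bandits (Perchet et al., 2016; Gao et al., 2019) asks how many batches preserve the order of regret. Our criterion is that of Blackwell (1953), which covers all decision problems at once, and our stopping rule is arbitrary. Greenshtein and Torgersen (1997) and Li and Liu (2026) relate comparisons of this kind to expected sample sizes, but their concern is not the number of batches. The best bound we know of for arbitrary designs is of order $1/J$. It follows from rounding up or, for bandits, from the queueing device of Joulani, György and Szepesvári (2013).

The closest mathematical antecedent is Binder and Braverman (2012). They show that in a bounded domain of $\mathbb R^D$, $D\ge3$, the walk on spheres gets within $\varepsilon$ of the boundary in $O(\varepsilon^{-(2-4/D)})$ expected steps, and that this is sharp. Formally setting $D=d+2$ and $\varepsilon=n^{-1/2}$ gives our exponent, and we borrow their idea of counting long and short steps separately. Their algorithm does not apply here. A general stopping rule is not an exit time, a batch of Gaussian observations cannot be confined to a sphere, and the drift is unknown. We use a duality argument to pass from arbitrary rules to stopping regions. It draws on the ordering of stopping distributions by their potentials (Rost, 1971) and on the compactness of randomized stopping times (Baxter and Chacon, 1977). We prove the discrete versions that we need.

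### 1.2. Examples

*1.2.1. Costly sampling.* Two treatments are sampled in fixed proportions until the evidence on their difference justifies a decision. The relevant limit experiment has $d=1$. Whatever the stopping rule and the loss function, a $J$-batch procedure has a risk function within $O(J^{-3})$ of the original one.

*1.2.2. Multi-arm trials.* Several treatments are sampled in parallel, and unpromising ones are dropped as the data accumulate. Section 3.1 gives the sharp rate for these designs.

*1.2.3. Bandit experiments.* A bandit algorithm may neglect a treatment and return to it later. Section 3.2 shows that this can make batching more expensive. Section 4.3 shows that with a fixed total sample size, forced exploration makes batching very cheap.

## 2. Batching in experiments involving stopping times

### 2.1. Setup and assumptions

In the limit experiment, one observes a uniform random variable $U$ and, independently of it,
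$$x(t)=ht+W(t),\qquad h\in\mathbb R^d,$$
where $W$ is standard $d$-dimensional Brownian motion. We have normalized the information matrix to the identity. Let $\mathcal F_t=\sigma\{U,x(s):s\le t\}$. For a bounded stopping time $\tau$, the likelihood ratio of $h$ against $0$ is
$$\Lambda_h^\tau=\exp\{h^\top x(\tau)-\tau|h|^2/2\},$$
so $(\tau,x(\tau))$ is sufficient. Let $\beta^*_\tau(h,\alpha)$ denote the power envelope, that is, the largest power against $h$ of a level-$\alpha$ test of $H_0:h=0$ following $\tau$.

A *$J$-batch rule* is a bounded stopping time $\sigma=\sigma_J$, where $0=\sigma_0\le\sigma_1\le\dots\le\sigma_J$ and each $\sigma_j$ is $\mathcal F_{\sigma_{j-1}}$-measurable. The size of each batch is thus fixed before the batch begins. We call the times $\sigma_j$ *looks*.

We say that $\sigma$ *reproduces* $\tau$ if some Markov kernel, not depending on $h$, maps the law of $(\sigma,x(\sigma))$ to that of $(\tau,x(\tau))$ for every $h$. In that case every test following $\tau$ has the same power function as some test following $\sigma$. In particular, $\beta^*_\sigma\ge\beta^*_\tau$.

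Throughout, $c$ and $C$ denote positive constants that depend only on $d$ (or on $K$, when there are several treatments) and may change from line to line.

### 2.2. The price of batching

**Theorem 1.** *Let $T>0$ and $J\ge1$.*

*(i) Every stopping time $\tau\le T$ is reproduced by a $J$-batch rule $\sigma\le T$ such that*
$$\sup_{h\in\mathbb R^d}\big(\mathbb E_h[\sigma]-\mathbb E_h[\tau]\big)\le CTJ^{-1-2/d}.$$

*(ii) There is a stopping time $\tau\le T$ such that every $J$-batch rule $\sigma$ with $\beta^*_\sigma(h,\alpha)\ge\beta^*_\tau(h,\alpha)$ for all $h,\alpha$ satisfies*
$$\mathbb E_0[\sigma]-\mathbb E_0[\tau]\ge cTJ^{-1-2/d}.$$

In part (i), $\tau$ may be randomized and may depend on the whole path. The two parts together show that, in the worst case, preserving the power envelope costs as much as preserving the entire experiment, up to a constant. The rule in part (ii) depends on $J$. It stops when $(t,x(t))$ hits one of many small, widely spaced targets.

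### 2.3. A finite-sample version

Let $Y_1,Y_2,\dots$ be iid $\mathcal N(\theta,I_d)$, and set $S_t=Y_1+\dots+Y_t$. Stopping times and looks are now integer valued, and may use independent randomization.

**Proposition 1.** *For every stopping time $\tau\le n$ and every $J\ge1$, there are a $J$-batch rule $\sigma\le n$ and a stopping time $\rho$ with $\tau\le\rho\le n$ such that, for every $\theta\in\mathbb R^d$,*
$$(\sigma,S_\sigma)\overset{d}{=}(\rho,S_\rho)\qquad\text{and}\qquad \mathbb E_\theta[\rho-\tau]\le C\big(1+nJ^{-1-2/d}\big).$$

The batched experiment is therefore equivalent to running the original one and then continuing for a short while. With $J=\lceil n^{d/(d+2)}\rceil$, the expected number of extra observations is bounded. To match a test $\varphi$ following $\tau$, one computes $\mathbb E[\varphi\mid\rho,S_\rho]$, which does not depend on $\theta$, and evaluates this function at $(\sigma,S_\sigma)$.

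We obtain Proposition 1 by duality from the following result on optimal stopping. For a prior $\pi$ on $\theta$, write $\mathbb E_\pi=\int\mathbb E_\theta\,d\pi(\theta)$.

**Proposition 2.** *Let $\pi$ have finite support, and let $f_0,\dots,f_{n-1}:\mathbb R^d\to(-\infty,1]$ be bounded and measurable. There is a $J$-batch rule $\sigma\le n$ with*
$$\mathbb E_\pi\sum_{t<\sigma}f_t(S_t)\le\inf_{\tau\le n}\mathbb E_\pi\sum_{t<\tau}f_t(S_t)+C\big(1+nJ^{-1-2/d}\big).$$

The constant does not depend on the prior, on the smoothness of the costs $f_t$, or on how negative they are.

The intuition for the exponent is as follows. Looking once every $\ell$ observations takes $n/\ell$ batches. Further looks are needed when the walk approaches the stopping region. Each approach on the time scale $\ell$ ends the experiment with probability at least of order $\ell^{-d/2}$, so there are about $\ell^{d/2}$ approaches at most. The two counts balance at $n^{d/(d+2)}$.

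### 2.4. Attaining the bound in the original experiment

Consider iid observations from a model that is differentiable in quadratic mean at $\theta_0$, with identity information matrix. Let $x_n(\cdot)$ be the score process, and let $\hat\tau\le T$ be stopping times measured in multiples of $n$ observations. Theorem 1 of Adusumilli (2023) states that, along subsequences, $(\hat\tau,x_n(\hat\tau))$ converges in law under $\theta_0$ to $(\tau,x(\tau))$ for some stopping time $\tau$. It also states that, along further subsequences, the power of any sequence of tests against $\theta_0+h/\sqrt n$ converges to that of a test following $\tau$.

**Corollary 1.** *Along any subsequence on which $(\hat\tau,x_n(\hat\tau))$ converges as above, there are $J$-batch rules $\hat\sigma\le T$ with two properties. Every limiting local power function of tests following $\hat\tau$ is also a limiting local power function of tests following $\hat\sigma$. Moreover, for every $h$,*
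$$\lim_n\big(\mathbb E_{\theta_0+h/\sqrt n}[\hat\sigma]-\mathbb E_{\theta_0+h/\sqrt n}[\hat\tau]\big)\le CTJ^{-1-2/d}.$$

## 3. Batching in experiments with several treatments

Suppose now that there are $K\ge2$ treatments, with independent scalar processes $x_a(t)=h_at+W_a(t)$. A batch advances each process by a nonnegative amount, chosen on the basis of $U$ and the earlier data. A design ends with bounded sample sizes $q_a$ and scores $x_a=x_a(q_a)$. It has *horizon* $T$ if $q_a\le T$ for all $a$. The likelihood ratio is $\exp\sum_a(h_ax_a-h_a^2q_a/2)$, so $(q,x)$ is sufficient.

Reproduction is defined as before, with $(q,x)$ in place of $(\tau,x(\tau))$. The *excess* of one design over another at $h$ is the difference between their values of $\mathbb E_h\sum_aq_a$.

### 3.1. Elimination designs

An *elimination design* samples all remaining treatments at the same rate. It drops treatment $a$ permanently at a time $q_a$, which is a stopping time for the data collected. Monitoring may be continuous.

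**Theorem 2.** *Let $J\ge1$.*

*(i) Every elimination design with horizon $T$ is reproduced by a $J$-batch design whose excess is at most $CTJ^{-1-2/K}$ at every $h$.*

*(ii) For some elimination design with horizon $T$, every $J$-batch design that reproduces it has excess at least $cTJ^{-1-2/K}$ at $h=0$.*

The batched design in part (ii) need not itself be an elimination design.

### 3.2. Unrestricted sampling rules

A *bandit design* is any design with finitely many batches, however large their number. Define
$$\kappa_K=\frac1{1-(2/3)^K}.$$

**Theorem 3.** *Let $J\ge2$.*

*(i) Every bandit design with horizon $T$ is reproduced by a $J$-batch design whose excess is at most $K^2T/J$ at every $h$.*

*(ii) For some bandit design with horizon $T$, every $J$-batch design that reproduces it has excess at least $cTJ^{-\kappa_K}(\ln J)^{-4K}$ at $h=0$.*

Part (i) is the queueing bound mentioned in Section 1.1, and part (ii) is the new statement. Since $(3/2)^K>1+K/2$, we have $\kappa_K<1+2/K$. Theorem 2(i) therefore fails for unrestricted sampling rules. For example, $\kappa_2=9/5$ and $\kappa_{10}<1.02$, while the exponents for elimination designs are $2$ and $1.2$.

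## 4. Applications

### 4.1. Costly sampling

Suppose that a procedure stops at $\tau\le T$, takes a decision $\delta$, and has risk $\mathbb E_h[l(h,\delta)+c_s\tau]$, where $c_s$ is the cost of sampling. Run the batched rule of Theorem 1(i), and apply $\delta$ to the reproduced data. The law of the decision is unchanged, so the risk rises by at most $Cc_sTJ^{-1-2/d}$ at every $h$. The same bound follows for the Bayes risk under any prior and for the minimax risk. One batched rule serves all losses $l$, so the decision problem may be specified after the experiment.

### 4.2. Group sequential trials

Two conventions of group sequential practice are each incompatible with the faster rate.

The first is a fixed calendar of looks. The proof of Theorem 1(ii) shows that $\beta^*_\sigma\ge\beta^*_\tau$ forces $\sigma$ to be stochastically larger than $\tau$ under the null. If $\tau$ has a null density bounded away from zero on some interval, a rule supported on $J$ fixed dates then has excess at least of order $1/J$.

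The second is never to stop before the original rule does. In the setting of Section 2.3, let $\tau$ be the first $t$ at which $Y_t$ falls in a fixed set of null probability $1/n$, truncated at $n$. Suppose that $\tau\le\sigma\le n$. Under the null, a batch of size $m$ that begins before $\tau$ overshoots it by at least $m(m-1)/(4n)$ in conditional expectation. The sizes of these batches sum to between $\tau$ and $n$, and $\mathbb E_0[\tau]\ge n/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0[\sigma-\tau]\ge\frac{n}{16J}-\frac14.$$

### 4.3. Bandit experiments

Algorithms such as Thompson sampling are often run with a fixed total sample size and a floor on the allocation shares. This excludes the behavior behind Theorem 3(ii).

**Proposition 3.** *Suppose that a bandit design has $\sum_aq_a=T$ and gives each treatment a share of at least $\varepsilon>0$ in every batch. Then it is reproduced by a $J$-batch design whose excess is at most $KT(1-\varepsilon)^{J-1}$ at every $h$.*

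## 5. Conclusion

The dimension of the sufficient statistics governs how cheaply a sequential experiment can be batched. We found the exact order of the price for arbitrary stopping rules and for elimination designs, and showed that unrestricted adaptive sampling is more expensive.

Two limitations remain. First, our batched rule is a solution to an infinite-dimensional linear feasibility problem, and we have made no attempt to obtain useful constants. Second, for unrestricted bandit designs we only locate the exponent between $1$ and $\kappa_K$. We do not know whether $\kappa_K$ is attained, although the formula gives the correct value, $3$, at $K=1$.

## References

Adusumilli, K. (2023). Optimal tests following sequential experiments. arXiv:2305.00403.

Bartroff, J. (2006). Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* 25.

Bartroff, J. (2007). Asymptotically optimal multistage tests of simple hypotheses. *Annals of Statistics* 35.

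Baxter, J. R. and R. V. Chacon (1977). Compactness of stopping times. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 40.

Binder, I. and M. Braverman (2012). The rate of convergence of the walk on spheres algorithm. *Geometric and Functional Analysis* 22.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Dupuis, P. and H. Wang (2005). On the convergence from discrete to continuous time in an optimal stopping problem. *Annals of Applied Probability* 15.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Gao, Z., Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. arXiv:1904.01763.

Greenshtein, E. and E. Torgersen (1997). Statistical information and expected number of observations for sequential experiments. *Journal of Statistical Planning and Inference* 59.

Hirano, K. and J. R. Porter (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

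Joulani, P., A. György and C. Szepesvári (2013). Online learning under delayed feedback. *Proceedings of ICML*.

Kuratowski, K. and C. Ryll-Nardzewski (1965). A general theorem on selectors. *Bull. Acad. Polon. Sci.* 13.

Li, Z. and T. Liu (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.

Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. *Annals of Statistics* 11.

Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44.

Rost, H. (1971). The stopping distributions of a Markov process. *Inventiones Mathematicae* 14.

Schmitz, N. (1993). *Optimal Sequentially Planned Decision Procedures.* Springer.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

## Appendix A. Proofs

We write $\gamma=d/(d+2)$, so that $1/\gamma=1+2/d\le3$. The supporting Lemmas 1–4 are in Appendix B.

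### A.1. Proof of Theorem 1

*Part (i).* Let $n=\lceil J^{1/\gamma}\rceil$, and round $\tau$ up to a multiple of $T/n$. The process $S_t=\sqrt{n/T}\,x(tT/n)$ is a Gaussian random walk with $\theta=h\sqrt{T/n}$. The Brownian bridges between grid points are independent of this walk and their law is free of $h$, so they act as randomization.

Proposition 1, applied to the rounded stopping time and scaled back, gives $\sigma$ and $\rho\ge\tau$ with
$$\mathbb E_h[\sigma]-\mathbb E_h[\tau]\le\frac Tn\big\{1+C(1+nJ^{-1/\gamma})\big\}\le CTJ^{-1/\gamma}.$$
By sufficiency, the conditional law of the history up to $\rho$, given $(\rho,x(\rho))$, does not depend on $h$. Evaluate it at $(\sigma,x(\sigma))$, draw a history from it, and discard the part after $\tau$. This is the required kernel.

*Part (ii).* By Brownian scaling, it suffices to find a stopping time with horizon at most $CJ^{1/\gamma}$ for which the excess must exceed $1/(8d)$. All probabilities below are under $h=0$.

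Fix $s\ge2$ and put $t_k=ks^2$. Let $\tau$ be the first $t_k$, $k\ge1$, at which every coordinate of $x(t_k)$ is within distance $1$ of $s\mathbb Z$. Truncate it at $t_{k^*}$, where $k^*=\lceil C_1s^d\rceil$. Given the past, each $t_k$ meets the condition with probability at least $cs^{-d}$. For large $C_1$, the condition therefore holds at $\tau$ with probability at least $1-1/(8d)$. The horizon is at most $Cs^{d+2}$.

Suppose that $\beta^*_\sigma\ge\beta^*_\tau$ and $\epsilon:=\mathbb E_0[\sigma]-\mathbb E_0[\tau]\le1/(8d)$. For $z>0$ we have $\mathbb E_0(\Lambda_h-z)_+=\sup_\alpha\{\beta^*(h,\alpha)-z\alpha\}$. Since likelihood ratios have mean one, it follows that
$$\mathbb E_0(\Lambda^\sigma_h-z)_+\ge\mathbb E_0(\Lambda^\tau_h-z)_+,\qquad \mathbb E_0(1-\Lambda^\sigma_h/z)_+\ge\mathbb E_0(1-\Lambda^\tau_h/z)_+ .$$
Let $h$ be $u$ times the $a$-th unit vector.

In the first inequality, take $z=1+uy$, divide by $u$, and let $u\downarrow0$. This gives $\mathbb E_0(x_a(\sigma)-y)_+\ge\mathbb E_0(x_a(\tau)-y)_+$ for all $y$. Both variables have mean zero, so they are in convex order and admit a martingale coupling (Strassen, 1965). Under this coupling,
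$$\mathbb E\big(x_a(\sigma)-x_a(\tau)\big)^2=\mathbb E_0[x_a(\sigma)^2]-\mathbb E_0[x_a(\tau)^2]=\epsilon.$$
Hence $x_a(\sigma)$ is within $2$ of $s\mathbb Z$, except with probability at most $1/(8d)+\epsilon$.

In the second inequality, take $z=e^{-u^2t/2}$ and let $u\to\infty$. This gives $\mathbb P_0(\sigma>t)\ge\mathbb P_0(\tau>t)$ whenever $t$ is an atom of neither law. The quantile coupling therefore has $\mathbb E|\sigma-\tau|=\epsilon$. Hence $\sigma$ is within $1$ of some $t_k$, except with probability at most $\epsilon$.

By a union bound, the event in Lemma 4 has probability at least $1/2$. That lemma gives $1/2\le C_2Js^{-d}$, which is false for $s=\max\{2,(4C_2J)^{1/d}\}$. For this $s$, the horizon is at most $CJ^{1/\gamma}$. ∎

### A.2. Proof of Proposition 1

For a stopping time $\tau\le n$, define
$$A_t^\tau(x)=\mathbb P(\tau>t\mid S_t=x),\qquad e_t^\tau(x)=\mathbb P(\tau=t\mid S_t=x).$$
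By sufficiency, these functions do not depend on $\theta$. We regard them as elements of $L^\infty(\nu_t)$, where $\nu_t=\mathcal N(0,tI_d)$.

For $s\le t$, let $\Pi_{s,t}\phi(x)=\mathbb E_0[\phi(S_s)\mid S_t=x]$. This operator is the adjoint of a conditional expectation operator on $L^1$, so it is weak-* continuous. By the Markov property, $A_t^\tau+e_t^\tau=\Pi_{t-1,t}A_{t-1}^\tau$, where the right side is read as $1$ for $t=0$.

*Step 1: If $A^\sigma_t\ge A^\tau_t$ for all $t$, then $(\sigma,S_\sigma)\overset d=(\rho,S_\rho)$ under every $\theta$, for some stopping time $\rho\ge\tau$.*

Define $\rho$ as follows. At time $t$, if $\tau\le t$ and $\rho$ has not yet occurred, stop with probability
$$\frac{e^\sigma_t}{e^\sigma_t+A^\sigma_t-A^\tau_t}(S_t),$$
where $0/0=1$. Suppose that $t=0$ or $A^\rho_{t-1}=A^\sigma_{t-1}$. Then
$$\mathbb P(\rho\ge t,\ \tau\le t\mid S_t)=(e^\sigma_t+A^\sigma_t-A^\tau_t)(S_t).$$
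Thus $e^\rho_t=e^\sigma_t$ and $A^\rho_t=A^\sigma_t$. The claim follows by induction.

*Step 2: The set $\mathcal A_J$ of vectors $(A_t^\sigma)_{t<n}$ arising from $J$-batch rules $\sigma\le n$ is convex and weak-\* compact.*

For $s<t$, let $b^j_{s,t}(x)$ be the probability, given $S_s=x$, that the $j$-th nonempty batch runs from $s$ to $t$. These functions take values in $[0,1]$ and satisfy
$$b^1_{s,t}=0\ \ (s>0),\qquad\sum_tb^1_{0,t}\le1,\qquad\sum_{u>t}b^{j+1}_{t,u}\le\sum_{s<t}\Pi_{s,t}b^j_{s,t}.\tag{A.1}$$
Conversely, every $[0,1]$-valued solution of (A.1) comes from a $J$-batch rule. Draw the first batch from $b^1$. If batch $j<J$ ends at $t$, let the next one end at $u$ with probability $b^{j+1}_{t,u}/\sum_{s<t}\Pi_{s,t}b^j_{s,t}$, evaluated at $S_t$, and stop with the remaining probability. Induction on $j$ shows that this rule has the prescribed $b$.

The solutions of (A.1) form a bounded, convex, weak-* closed set. The set $\mathcal A_J$ is its image under the continuous linear map
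$$A_r=\sum_j\sum_{s\le r<t}\Pi_{s,r}b^j_{s,t}.$$

*Step 3: Duality.*

Let $\pi$ range over finitely supported priors, and put $\Lambda_t^\pi(x)=\int e^{\theta^\top x-t|\theta|^2/2}\,d\pi(\theta)$. Let $\Gamma=(\Gamma_t)_{t<n}$ range over nonnegative, bounded, compactly supported measurable functions. Define
$$\mathcal L(A;\pi,\Gamma)=\sum_{t<n}\int(\Lambda^\pi_t-\Gamma_t)(A_t-A^\tau_t)\,d\nu_t .$$
This function is affine and continuous in $A$ on the compact convex set $\mathcal A_J$, and affine in $(\pi,\Gamma)$ on a convex set. Under these conditions, Theorem 2 of Fan (1953) gives $\min_A\sup_{\pi,\Gamma}\mathcal L=\sup_{\pi,\Gamma}\min_A\mathcal L$.

For fixed $(\pi,\Gamma)$, the functions $f_t=1-\Gamma_t/\Lambda_t^\pi$ are bounded and at most $1$, and
$$\mathcal L(A^\sigma;\pi,\Gamma)=\mathbb E_\pi\sum_{t<\sigma}f_t(S_t)-\mathbb E_\pi\sum_{t<\tau}f_t(S_t).$$
By Proposition 2, $\min_A\mathcal L\le R:=C(1+nJ^{-1/\gamma})$. Hence a single $J$-batch rule $\sigma$ satisfies $\mathcal L(A^\sigma;\pi,\Gamma)\le R$ for all $(\pi,\Gamma)$.

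Since $\Gamma$ can be multiplied by any positive constant, $A^\sigma\ge A^\tau$ almost everywhere. Taking $\Gamma=0$ and $\pi$ a point mass gives $\mathbb E_\theta[\sigma]-\mathbb E_\theta[\tau]\le R$ for every $\theta$. Step 1 completes the proof. ∎

*Remark.* The rule can be chosen measurably in $A^\tau$. Indeed, consider the pairs $(A^\tau,b)$ satisfying (A.1), $A\ge A^\tau$, and $\sum_t\mathbb E_\theta(A_t-A_t^\tau)(S_t)\le R$ for all $\theta$. They form a closed subset of a product of compact metrizable spaces. Such a set has a Borel selection over its projection (Kuratowski and Ryll-Nardzewski, 1965).

### A.3. Proof of Proposition 2

Under $\mathbb P_\pi$, the process $(t,S_t)$ is a Markov chain. Let $P$ be its transition operator, and define
$$g_n=0,\qquad g_t=(Pg_{t+1}-f_t)_+,\qquad r_t=(f_t-Pg_{t+1})_+ .$$
Then $f_t=Pg_{t+1}-g_t+r_t$. Optional stopping gives, for every stopping time $\sigma\le n$,
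$$\mathbb E_\pi\sum_{t<\sigma}f_t(S_t)=-g_0(0)+\mathcal R(\sigma),\qquad\mathcal R(\sigma):=\mathbb E_\pi\Big[g_\sigma(S_\sigma)+\sum_{t<\sigma}r_t(S_t)\Big].\tag{A.2}$$
This holds in any filtration for which the chain is Markov. We call $\mathcal R(\sigma)$ the regret. It is nonnegative, and it vanishes for the first time at which $g_t(S_t)=0$. It therefore equals the cost of $\sigma$ minus the optimal cost. Since $f_t\le1$,
$$0\le r_t\le1,\qquad r_t(x)>0\ \Longrightarrow\ Pg_{t+1}(x)<1.\tag{A.3}$$

Lemma 2 provides a rule with regret at most $C$ that uses at most $Cn^\gamma$ batches *in expectation*. It remains to vary the number of batches and to impose a hard limit on it.

*Step 1: Coarsening.* Fix an integer $u\ge1$, and pad the problem with zero costs up to time $u\lceil n/u\rceil$. Consider the walk $S_{ku}/\sqrt u$, with the correspondingly rescaled prior and the costs
$$\frac1u\,\mathbb E_\pi\Big[\sum_{t=ku}^{(k+1)u-1}f_t(S_t)\,\Big|\,S_{ku}\Big]\le1.$$
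For a stopping time taking values in multiples of $u$, the original cost is $u$ times the coarse cost. Rounding an optimal stopping time up to a multiple of $u$ adds at most $u$ to its cost. So $u$ times the optimal coarse cost exceeds the optimal original cost by at most $u$.

Apply Lemma 2 to the coarse problem and truncate the resulting rule at $n$. This rule has regret at most $Cu$ and uses at most $C_1\lceil n/u\rceil^\gamma$ batches in expectation.

*Step 2: A hard limit.* Let $\Delta(J)$ be the supremum, over all priors, costs and horizons at most $n$, of the smallest regret of a $J$-batch rule. It is nonincreasing in $J$. Also $\Delta(J)\le n$, because by (A.3) a single batch up to the horizon has regret at most $n$.

Follow the rule of Step 1 for at most $J$ batches. If it calls for another batch, switch to the best $J$-batch rule for the remaining problem. That problem has the same form, with the posterior as prior and with translated costs. Its best rule is measurable in the current state, since it is found by backward induction over finitely many batch sizes. All terms of $\mathcal R$ are nonnegative, so Markov's inequality gives
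$$\Delta(2J)\le Cu+\frac{C_1\lceil n/u\rceil^\gamma}{J}\,\Delta(J).$$

For $J\ge J_0:=16C_1$, put $k=\lfloor(J/J_0)^{1/\gamma}\rfloor$ and $u=\lceil n/k\rceil$. Then $\lceil n/u\rceil\le k$. Writing $\psi(J)=1+nJ^{-1/\gamma}$, we obtain
$$\Delta(2J)\le C_2\psi(J)+\Delta(J)/16.$$
Since $\psi(J)\le8\psi(2J)$, the bound $\Delta(J)\le C_3\psi(J)$ passes from $J$ to $2J$ whenever $C_3\ge16C_2$. For large $C_3$ it holds for all $J\le2J_0$. It therefore holds for all powers of two, and by monotonicity for all $J$ with $8C_3$ in place of $C_3$. ∎

### A.4. Proof of Corollary 1

The rule $\sigma$ constructed for $\tau$ in Theorem 1(i) depends only on randomization and on the values of $x(\cdot)$ on a finite grid. Under $\theta_0$, the values of $x_n(\cdot)$ at the positive grid points converge in law to those of $x(\cdot)$, which have a density. Add independent $\mathcal N(0,\delta_n^2I_d)$ noise to these values. For fixed $\delta_n=\delta$, the smoothed densities converge pointwise, and hence in total variation. If $\delta_n\to0$ slowly enough, the noisy values therefore converge in total variation to the values of $x(\cdot)$.

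Define $\hat\sigma$, and the test that matches a given limiting power function, by applying the limit procedures to the noisy values. Convergence in total variation is preserved by measurable maps. So $\hat\sigma$, the test and $x_n(T)$ converge jointly in law under $\theta_0$. Local asymptotic normality and Le Cam's third lemma then give convergence of the power and of the mean of $\hat\sigma$ under every $h$.

The log-likelihood ratio at $\hat\tau$ is $h^\top x_n(\hat\tau)-\hat\tau|h|^2/2+o_P(1)$, by equation (2.3) of Adusumilli (2023). The same lemma therefore shows that the mean of $\hat\tau$ converges to $\mathbb E_h[\tau]$. ∎

### A.5. Proof of Theorem 2

*Part (i).* If $J<K$, sample every treatment up to $T$ in one batch. Otherwise put $J'=\lfloor J/K\rfloor$ and use the grid of mesh $T/n$, where $n=\lceil J^{1+2/K}\rceil$.

Let $\tau=\min_aq_a$ be the first elimination time. Apply the construction of Theorem 1(i) on this grid, with $d=K$ and $J'$ batches. It yields a simulated history of all treatments up to a grid time $\rho\ge\tau$. This history has the correct law under every $h$, each treatment has actually been sampled for time $\rho$, and $\mathbb E_h[\rho-\tau]\le CTJ^{-1-2/K}$.

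Run the original design on the simulated history. By time $\rho$ it has dropped at least one treatment. Each dropped treatment has been oversampled by at most $\rho-\tau$, and the others have not been oversampled. Given the history, what remains is an elimination design for fewer treatments, driven by fresh Brownian increments.

Repeat the construction for the remaining design. By the remark in Section A.2, this can be done measurably in the history. The dimension is now smaller, so the same bound applies. After at most $K$ stages we have reproduced the whole experiment, using at most $KJ'\le J$ batches, with excess at most $CTJ^{-1-2/K}$.

*Part (ii).* Take the stopping time $\tau$ from the proof of Theorem 1(ii), with $d=K$, and drop all treatments at $\tau$. Suppose that a $J$-batch design reproduces it with excess at most $1/8$ at $h=0$. By Lemma 3 and Markov's inequality, the final sample sizes and scores of the two designs can be coupled to differ by at most $1$ in every coordinate, except with probability at most $1/4$. The event in Lemma 4 then has probability at least $1/2$. We conclude as in Theorem 1(ii). ∎

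### A.6. Proof of Theorem 3

*Part (i).* View the bandit design as sampling the treatments at proportional rates within each of its batches. Keep a reserve of unused observations for each treatment. In each of our batches, fill every reserve up to $KT/J$. Then run the bandit design on the reserves until it has consumed a total of $KT/J$ or has stopped. Its total sample size is at most $KT$, so $J$ batches suffice. At most $K^2T/J$ is left unused.

*Part (ii).* All probabilities are under $h=0$. For a large integer $b$, put
$$m=b^{2^K},\qquad m_a=m^{(3/2)^{a-1}}\ \ (1\le a\le K),\qquad p=\prod_am_a^{-1/2},\qquad n=m/p.$$
These choices give
$$m_a\prod_{a'<a}m_{a'}^{-1/2}=m,\qquad n=m^{(3/2)^K},\qquad 1/p=n^{1/\kappa_K}.\tag{A.4}$$
The horizon will be $\bar n=C_1n$, where $C_1$ is a large even integer.

*Step 1: The targets.* A *site* is a pair $(t,y)\in\mathbb Z^K\times\mathbb Z^K$ with $m_a\le t_a\le\bar n$ and $|y_a|\le\bar n$ for all $a$. For $q\le t+1$ coordinatewise, let
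$$v(q,t)=\prod_a\big(t_a+2-\lfloor q_a\rfloor\big).$$
We claim that for large $b$ there is a set of sites, called *targets*, with the following two properties.

(a) For all integer vectors $q\in[0,\bar n/2]^K$ and $x\in[-\bar n/2,\bar n/2]^K$, some target satisfies $m_a\le t_a-q_a\le2m_a$ and $|y_a-x_a|\le\sqrt{m_a}$ for all $a$.

(b) For all integer vectors $0\le q\le q'$ and $x$, the sum of $v(q,t)^{-1/2}$ over the targets satisfying
$$q'\le t+1,\qquad v(q',t)\le p^{-2}<v(q,t),\tag{A.5}$$
$$|y_a-x_a|\le(t_a+2-q_a)^{1/2}\ln n\quad\text{for all }a,\tag{A.6}$$
is at most $Cp(\ln n)^{2K}$.

To prove the claim, make each site a target independently with probability $(2K+1)p^3\ln n$. Each box in (a) contains at least $p^{-3}$ sites, so it contains no target with probability at most $n^{-2K-1}$. There are $O(n^{2K})$ boxes. Thus (a) holds with probability tending to one.

For (b), at most $X(1+\ln X)^{K-1}$ vectors of $K$ positive integers have product at most $X$. So at most $Cp^{-2}(\ln n)^{K-1}$ vectors $t$ satisfy (A.5). For each of them, at most $v(q,t)^{1/2}(3\ln n)^K$ vectors $y$ satisfy (A.6). The sum in (b), divided by $p$, is therefore a sum of independent $[0,1]$-valued variables whose total mean is at most $\mu=C(\ln n)^{2K}$. By the Chernoff bound, it exceeds $6\mu$ with probability at most $2^{-6\mu}$. Only polynomially many triples $(q,q',x)$ admit a site satisfying (A.5) and (A.6). Thus (b) also holds with probability tending to one. Fix a target set with both properties.

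*Step 2: A bandit design that reaches a target.* The design makes repeated attempts. From the state $(q,x)$, it selects a target as in (a) for $(q,\lfloor x\rfloor)$. For $a=1,\dots,K$ in turn, it samples treatment $a$ up to time $t_a$, and it abandons the attempt as soon as $|x_a(t_a)-y_a|>1$. It stops at the first attempt in which all $K$ steps succeed. It gives up if some $q_a$ or $|x_a|$ exceeds $\bar n/2$ at the start of an attempt. For large $b$, it has horizon $\bar n$.

Given the past, step $a$ succeeds with probability between $cm_a^{-1/2}$ and $m_a^{-1/2}$. An attempt therefore succeeds with probability at least $cp$. By (A.4), its expected sample size is at most $2Km$. The expected total sample size is thus at most $Cm/p=Cn$, with $C$ independent of $C_1$. For $C_1$ and then $b$ large, Markov's inequality and a Gaussian maximal inequality show that the design gives up with probability at most $1/4$.

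*Step 3: Batched designs rarely reach a target.* Suppose that a $J$-batch design reproduces this design with excess at most $1/8$. By Lemma 3, with probability at least $1/2$ there is a target for which its final state satisfies
$$t_a\le q_a\le t_a+1,\qquad|x_a-y_a|\le2\quad\text{for all }a.$$
For this target, $v(\cdot,t)$ starts above $\prod_am_a=p^{-2}$ and ends at most at $2^K\le p^{-2}$. Some batch, going from $q$ to $q'$, must therefore satisfy (A.5).

Condition on the data before the $j$-th batch. This fixes $q$, $q'$ and the current scores $x$, and the future increments are independent Brownian motions. For a target satisfying (A.5), consider the event that every $x_a(\cdot)$ comes within $2$ of $y_a$ during $[\max(t_a,q_a),t_a+1]$.

This event has conditional probability at most $Cv(q,t)^{-1/2}$. Indeed, if $t_a-q_a\ge1$, then $x_a(t_a)$ has density at most $(t_a-q_a)^{-1/2}$ and is independent of the oscillation of $x_a(\cdot)$ on $[t_a,t_a+1]$, which has bounded mean. If $t_a-q_a<1$, the corresponding factor of $v$ is at most $3$.

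By (b), applied to the integer parts of $q$, $q'$ and $x$, the targets that also satisfy (A.6) contribute at most $Cp(\ln n)^{2K}$ in total. Each other target contributes at most $2e^{-(\ln n-3)^2/2}$, and for large $b$ these contributions sum to at most $p$. Summing over the $J$ batches gives
$$1/2\le CJp(\ln n)^{2K}.$$

Take the smallest sufficiently large $b$ for which this inequality fails. The excess must then be greater than $1/8$. Consecutive values of $n$ have bounded ratios, so (A.4) gives $\bar n\le C\{J(\ln J)^{2K}\}^{\kappa_K}$. Rescaling the horizon from $\bar n$ to $T$ and using $\kappa_K<2$ completes the proof. ∎

### A.7. Proof of Proposition 3

Use reserves as in Theorem 3(i). If the bandit design has a total of $R$ left to sample, it will take at least $\varepsilon R$ from each treatment. Raise every reserve that is below $\varepsilon R$ to that level, and run the design until it has consumed a total of $\varepsilon R$. No reserve ever exceeds what the design will eventually take from it.

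After $J-1$ batches, $R=T(1-\varepsilon)^{J-1}$. In the last batch, fill every reserve up to $R$ and run the design to its end. At most $KR$ is left unused. ∎

## Appendix B. Additional results

### B.1. Supporting results for the proof of Proposition 2

Let $L$ be a power of two. Let $(X_t)_{0\le t\le L}$ be a random walk started at $0$, with $\mathcal N(\mu,I_d)$ increments. Let $F_0,\dots,F_{L-1}\subset\mathbb R^d$ each be a possibly empty union of open unit balls.

A *schedule* is a sequence of looks from $0$ to $L$, each determined by the data at the preceding looks. Given a schedule and a stopping time $\sigma\le L$, define:

- $N$, the number of looks $t<\sigma$;
- $D$, the number of looks $t<\sigma$ with $X_t\in F_t$ (detected visits);
- $M$, the number of other times $t<\sigma$ with $X_t\in F_t$ (missed visits).

**Lemma 1.** *There is $\eta_0\in(0,1)$, depending only on $d$, such that for each $\eta\in(0,\eta_0]$ some schedule has the following properties. A look at $t$ with $X_t\in F_t$ is followed by a look at $t+1$. For every $|\mu|\le L^{-1/(d+2)}$ and every stopping time $\sigma\le L$,*
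$$\mathbb E[M]\le C\eta^{3/4}(1+\mathbb E[D]),\qquad\mathbb E[N]\le C\eta^{-1/4}L^\gamma(1+\mathbb E[D]).$$

*Proof.* Let $\ell$ be the largest power of two not exceeding $L^{2/(d+2)}$. Then $|\mu|\le\ell^{-1/2}$, $\ell^{d/2}\le L^\gamma$ and $L/\ell\le C\ell^{d/2}$. Put $\lambda=\eta\ell^{-d/2}<1$, and let $Z\sim\mathcal N(0,I_d)$.

*Step 1: The schedule.* A *block* is a set $I=\{s,\dots,s+m-1\}\subset[0,L)$, where $m\le\ell$ is a power of two that divides $s$. Define
$$B_I=\Big\{x:\sup_{|\mu'|\le\ell^{-1/2}}\ \sum_{j=0}^{m-1}\mathbb P\big(x+j\mu'+\sqrt jZ\in F_{s+j}\big)>\lambda\Big\}.$$
Start with the blocks of length $\ell$, and recursively halve a block whenever $m\ge2$ and $X_s\in B_I$. Look at the first time of each final block, and at $L$.

The final block that starts at a look $s$ is determined by the values of $X$ at looks up to $s$, so this is a schedule. If $X_s\in F_s$, that block has length one.

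A final block of length at least two contains at most $\lambda$ visits in conditional expectation. Hence
$$\mathbb E[M]\le\lambda\,\mathbb E[N].\tag{B.1}$$
Let $N_m$ count the blocks of length $m$ with $s<\sigma$ and $X_s\in B_I$. Every look is a multiple of $\ell$ or the midpoint of a halved block. Hence
$$N\le L/\ell+\sum_{m\ge2}N_m.\tag{B.2}$$

In Steps 2–4, fix a block $I$ of length $m\ge2$. Put $w=\ell/m$ and $\zeta=\lambda m^{d/2}=\eta w^{-d/2}<1$. Let $H_I$ be the event that $X_t\in F_t$ for some $t\in I$.

*Step 2: Locating a piece of the target.* Partition $\mathbb R^d$ into cubes $Q$ of side $\sqrt m$. Let $Q^+$ be the concentric cube of side $5\sqrt m$, and let
$$v_Q=\sum_{t\in I}\operatorname{vol}(F_t\cap Q^+).$$
Call $Q$ *occupied* if it meets some $F_t$ with $t\in I$. In that case $F_t\cap Q^+$ contains a unit ball, so $v_Q\ge c$.

Fix $x\in B_I$, and let $R_Q\sqrt m$ be the distance from $x$ to the center of $Q$. We claim that some occupied cube satisfies
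$$v_Qe^{-R_Q^2/16}\ge c\zeta.\tag{B.3}$$
This is clear if an occupied cube has $R_Q\le2\sqrt d+2$. Otherwise, the term $j=0$ in the definition of $B_I$ vanishes. For $y$ in an occupied cube $Q$ and $1\le j<m$, we then have $|y-x-j\mu'|\ge R_Q\sqrt m/2$. The density of $x+j\mu'+\sqrt jZ$ at $y$ is therefore at most
$$j^{-d/2}e^{-R_Q^2m/(8j)}\le m^{-d/2}e^{-R_Q^2/8},$$
where the inequality uses $R_Q^2\ge4d$. It follows that $\zeta<\sum_Qv_Qe^{-R_Q^2/8}$, with the sum over occupied cubes. Since $\sum_Qe^{-R_Q^2/16}\le C$, this proves (B.3).

*Step 3: A hitting estimate.* We show that, for $s\ge64m$ and $x\in B_I$,
$$\mathbb P(H_I\mid X_{s-64m}=x)\ge cm^{-d/2}\zeta^{1/4}.\tag{B.4}$$
Take $Q$ as in (B.3), and let $O$ count the times $t\in I$ with $X_t\in F_t\cap Q^+$. For $t\in I$, the conditional density of $X_t$ on $Q^+$ is at least $cm^{-d/2}e^{-R_Q^2/64}$. So the conditional mean of $O$ is at least $cm^{-d/2}e^{-R_Q^2/64}v_Q$.

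The transition density over more than $u$ steps is at most $u^{-d/2}$. Starting from the first visit, the expected number of visits is therefore at most $1+u+v_Qu^{-d/2}$, for every $u>0$. With $u=v_Q^{2/(d+2)}$, this is at most $Cv_Q^{2/(d+2)}$. Dividing the two estimates gives
$$\mathbb P(O\ge1\mid X_{s-64m}=x)\ge cm^{-d/2}v_Q^\gamma e^{-R_Q^2/64}\ge cm^{-d/2}\big(v_Qe^{-R_Q^2/16}\big)^{1/4}.$$
The last inequality uses $\gamma>1/4$ and $v_Q\ge c$. Together with (B.3), this proves (B.4).

*Step 4: Shifting time.* Let $k=128(1+\log_2w)$, and suppose that $s'=s-km\ge0$. Given $\mathcal F_{s'}$, both $X_s$ and $X_{s-64m}$ are Gaussian. At the point $X_{s'}+km\mu+\sqrt{km}\,z$, the logarithm of the ratio of the first density to the second is at most
$$\frac{64|z|^2+128\sqrt k\,|z|+64^2}{2(k-64)},$$
because $\sqrt m|\mu|\le1$. This is bounded by an absolute constant when $|z|^2\le k$. Also, $\mathbb P(|Z|^2>k)\le2^{d/2}e^{-k/4}\le Cw^{-2}$. Hence, by (B.4),
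$$\begin{aligned}\mathbb P(X_s\in B_I\mid\mathcal F_{s'})&\le Cw^{-2}+C\,\mathbb P(X_{s-64m}\in B_I\mid\mathcal F_{s'})\\&\le Cw^{-2}+Cm^{d/2}\zeta^{-1/4}\,\mathbb P(H_I\mid\mathcal F_{s'}).\end{aligned}\tag{B.5}$$

*Step 5: Summation.* Multiply (B.5) by $\mathbb I\{\sigma>s'\}$, which is $\mathcal F_{s'}$-measurable and at least $\mathbb I\{\sigma>s\}$. Take expectations and sum over the blocks of length $m$.

At most $k$ blocks have $s'<0$. Among the blocks with $s'<\sigma$ for which $H_I$ occurs, at most $M+D$ lie entirely before $\sigma$, and at most $k+1$ do not. Therefore
$$\mathbb E[N_m]\le k+C\frac Lmw^{-2}+Cm^{d/2}\zeta^{-1/4}\big(k+1+\mathbb E[M+D]\big).$$
Here $(L/m)w^{-2}\le C\ell^{d/2}w^{-1}$, and
$$m^{d/2}\zeta^{-1/4}=\eta^{-1/4}\ell^{d/2}w^{-3d/8}\ge1.$$
Since $k$ is logarithmic in $w$, these bounds are summable over $w=1,2,4,\dots$. By (B.2),
$$\mathbb E[N]\le C_0\eta^{-1/4}\ell^{d/2}\big(1+\mathbb E[M]+\mathbb E[D]\big).$$
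By (B.1), it follows that
$$\mathbb E[M]\le C_0\eta^{3/4}\big(1+\mathbb E[M]+\mathbb E[D]\big).$$
Choose $\eta_0$ with $C_0\eta_0^{3/4}\le1/2$. Then $\mathbb E[M]\le1+\mathbb E[D]$. Substituting this into the last two displays proves the lemma. ∎

**Lemma 2.** *In the setting of Proposition 2, some batched rule $\sigma\le n$ has $\mathcal R(\sigma)\le C$ and uses at most $Cn^\gamma$ batches in $\mathbb P_\pi$-expectation.*

*Proof.* We use (A.2), (A.3) and the inequality
$$\mathbb P(Z+v\in G)\ge e^{-|v|^2}\,\mathbb P(Z\in G)^2,\tag{B.6}$$
which follows from a change of measure and the Cauchy–Schwarz inequality. Let $G_t=\{g_t\le2\}$. For $t\ge1$, let $V_t$ be the event $|\theta-S_t/t|>1$. Then $\sum_t\mathbb P_\theta(V_t)\le C$ for every $\theta$.

*Step 1: The sets to be monitored.* For $1\le t<n$, let $F_t$ be the union of the open unit balls centered at the points $x$ with
$$\mathbb P(x+x/t+Z\in G_{t+1})\ge c_1:=e^{-1}/16.$$
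For $t\ge n$, let $F_t$ be empty.

Suppose that $r_t(x)>0$. By (A.3) and Markov's inequality, $\mathbb P_\pi(S_{t+1}\in G_{t+1}\mid S_t=x)\ge1/2$. If also $\mathbb P_\pi(V_t\mid S_t=x)\le1/4$, then some $\theta$ within distance $1$ of $x/t$ has $\mathbb P(x+\theta+Z\in G_{t+1})\ge1/4$. By (B.6), $x\in F_t$. Consequently,
$$r_t(S_t)\le\mathbb I\{S_t\in F_t\}+4\,\mathbb P_\pi(V_t\mid S_t).\tag{B.7}$$

Conversely, suppose that $S_t\in F_t$ and $V_t$ fails. Then $S_t+\theta$ is within distance $3$ of $x+x/t$ for one of the centers $x$. By (B.6),
$$\mathbb P_\theta(S_{t+1}\in G_{t+1}\mid\mathcal F_t)\ge e^{-9}c_1^2.\tag{B.8}$$

*Step 2: The rule.* The first batch consists of one observation. For each $L=1,2,4,\dots$ below $n$, cover the times from $L$ to $2L$ by the schedule of Lemma 1. Apply that lemma to
$$X_j=S_{L+j}-(1+j/L)S_L,$$
with the sets $F_{L+j}-(1+j/L)S_L$ and with $\eta_L=\eta_0(L/n)^\gamma$. Cut off the last batch at $n$. Let $\sigma$ be the first look $t\ge1$ with $S_t\in G_t$. Since $G_n=\mathbb R^d$, we have $\sigma\le n$.

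Now let $N$, $D$ and $M$ denote the total counts over $1\le t<\sigma$, and fix $\theta$. A detected visit at $t$ is followed by a look at $t+1$. So (B.8) gives
$$e^{-9}c_1^2\Big(\mathbb E_\theta[D]-\sum_t\mathbb P_\theta(V_t)\Big)\le\sum_t\mathbb P_\theta(\sigma=t+1)\le1.$$
Thus $\mathbb E_\theta[D]\le C$.

Given $\mathcal F_L$, the walk $X$ has drift $\theta-S_L/L$. This violates the drift condition of Lemma 1 with probability at most $\mathbb P(|Z|>L^{1/6})$. When it does, the period from $L$ to $2L$ contributes at most $L$ to each of $M$ and $N$, and
$$\sum_LL\,\mathbb P(|Z|>L^{1/6})\le C.$$
Otherwise, apply Lemma 1 conditionally on $\mathcal F_L$, with the stopping time $\min\{(\sigma-L)_+,L\}$. Summing over $L$ gives, uniformly in $\theta$,
$$\mathbb E_\theta[M]\le C+C\sum_L(L/n)^{3\gamma/4}\le C,\qquad\mathbb E_\theta[N]\le C+Cn^{\gamma/4}\sum_LL^{3\gamma/4}\le Cn^\gamma.$$

The rule uses $N+1$ batches. Finally, $g_\sigma(S_\sigma)\le2$ and $r_0\le1$, so (B.7) gives
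$$\mathcal R(\sigma)\le3+\mathbb E_\pi[M+D]+4\sum_t\mathbb P_\pi(V_t)\le C.$$
This proves the lemma. ∎

### B.2. Supporting results for the lower bounds

**Lemma 3.** *Suppose that a design with final statistics $(q',x')$ reproduces a design with final statistics $(q,x)$, and has excess $\epsilon$ at $h=0$. Then their null laws can be coupled so that $q'\ge q$ coordinatewise and*
$$\mathbb E|x'-x|^2=\mathbb E\sum_a(q'_a-q_a)=\epsilon.$$

*Proof.* Couple the statistics through the reproducing kernel. Their joint law under $h$ has density $\Lambda_h(q',x')$ with respect to their joint law under $0$. The marginal law of $(q,x)$ has density $\Lambda_h(q,x)$. Thus
$$\mathbb E_0[\Lambda_h(q',x')\mid q,x]=\Lambda_h(q,x).$$
Divide by the right side, and take $h$ to be $u$ times the $a$-th unit vector. This gives
$$\mathbb E_0\exp\{u(x'_a-x_a)-u^2(q'_a-q_a)/2\}=1\qquad\text{for all }u\in\mathbb R.$$
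Letting $u\to\infty$, Fatou's lemma shows that $q'_a\ge q_a$ almost surely. Since $q'_a-q_a$ is bounded, $x'_a-x_a$ has all exponential moments. Differentiating twice at $u=0$ gives $\mathbb E_0(x'_a-x_a)^2=\mathbb E_0(q'_a-q_a)$. Sum over $a$. ∎

**Lemma 4.** *Let $s\ge2$ and $t_k=ks^2$. Consider a $J$-batch design for $d$ independent standard scalar Brownian motions, which may be sampled at different rates. The probability that, for some $k\ge1$, it ends with*
$$|q_a-t_k|\le1\quad\text{and}\quad\operatorname{dist}(x_a,s\mathbb Z)\le2\quad\text{for all }a$$
*is at most $CJs^{-d}$.*

*Proof.* Let $E_k$ be the event that some batch takes $\max_aq_a$ from at most $t_k-s^2/2$ into the interval $(t_k-s^2/2,\,t_k+1]$. Batch sizes are fixed in advance, so $E_k$ is determined by $U$ and the paths up to time $t_k-s^2/2$. The intervals are disjoint, so at most $J$ of the events $E_k$ occur.

Let $H_k$ be the event that each $x_a(\cdot)$ comes within $2$ of $s\mathbb Z$ during $[t_k-1,t_k+1]$. Condition on $U$ and the paths up to time $t_k-s^2/2$. The value $x_a(t_k-1)$ modulo $s$ then has density at most $C/s$. It is independent of the oscillation of $x_a(\cdot)$ on $[t_k-1,t_k+1]$, which has bounded mean. The coordinates are conditionally independent, so $H_k$ has conditional probability at most $Cs^{-d}$.

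The event in the lemma is contained in $\bigcup_k(E_k\cap H_k)$. Its probability is therefore at most $Cs^{-d}\sum_k\mathbb P(E_k)\le CJs^{-d}$. ∎
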